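\documentclass[11pt]{article}
\usepackage{fullpage,mathtools,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setenumerate{label={\normalfont(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\St}{\mathrm{S}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\cptp}{\mathrm{CPTP}}
\newcommand{\err}{\mathrm{err}}
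\newcommand{\hmin}{H_{\min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Generalised entropy accumulation without regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalised entropy accumulation theorem of Metger, Fawzi, Sutter and Renner applies to a sequence of finite-dimensional quantum channels that do not signal from an internal memory to the side information. It bounds the smooth min-entropy of their outputs by a sum of single-round von Neumann entropies. The difficult part of its proof is a chain rule for R\'enyi entropies, which was obtained by passing to many copies of a channel and then returning to one copy.

Here we prove this chain rule directly on a single copy. We insert a positive weight into the interpolation proof of the data-processing inequality, and we choose the weight by a first-order optimality condition. No regularised channel divergence, Uhlmann-type theorem, pinching or de~Finetti argument is needed. We recover the theorem, with and without testing, under the original hypotheses and with error terms no larger than the original ones.
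\end{abstract}

\section{Introduction}

In a typical cryptographic protocol, Alice obtains systems $A^n=A_1\dots A_n$ from a device, one per round, while an adversary Eve gathers quantum side information $E$. The length of the secret key that Alice can distil is governed by the smooth min-entropy $\hmin^\eps(A^n|E)$. Since both the device and Eve can remember earlier rounds, this quantity is hard to estimate directly, and one looks for bounds that involve only one round at a time.

For independent and identical rounds, such a bound is provided by the asymptotic equipartition property~\cite{TCR}. The entropy accumulation theorem (EAT) of Dupuis, Fawzi and Renner~\cite{DFR} allows the device to have a memory, provided that new side information obeys a Markov condition and old side information is left untouched. Metger, Fawzi, Sutter and Renner~\cite{MFSR} generalised it to processes in which each round may act on both the memory $R$ and the side information $E$. Their main theorem is the following. All systems in this paper are finite-dimensional.

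\begin{theorem}[Generalised EAT~\cite{MFSR}]\label{thm:geat}
For $i=1,\dots,n$, let $\cM_i:R_{i-1}E_{i-1}\to A_iR_iE_i$ be a quantum channel that is \emph{non-signalling}, meaning that
\begin{equation}\label{eq:ns}
\Tr_{A_iR_i}\circ\,\cM_i=\cR_i\circ\Tr_{R_{i-1}}
\end{equation}
for some channel $\cR_i:E_{i-1}\to E_i$. Then for every initial state $\rho^0_{R_0E_0}$ and every $\eps\in(0,1)$,
\[
\hmin^\eps(A^n|E_n)_{\cM_n\circ\dots\circ\cM_1(\rho^0)}\ \ge\ \sum_{i=1}^n\inf_\omega H(A_i|E_i\tilde E_{i-1})_{\cM_i(\omega)}-O(\sqrt n)\,.
\]
Here $\tilde E_{i-1}$ is a copy of $R_{i-1}E_{i-1}$, and $\omega$ ranges over states on $R_{i-1}E_{i-1}\tilde E_{i-1}$. The implied constant depends only on $\eps$ and $d_A=\max_i\dim A_i$.
\end{theorem}

The theorem follows in a few lines from a chain rule~\cite[Lemma~3.6]{MFSR}: if $\cM:RE\to A'R'E'$ is non-signalling, $\rho$ is a state on $ARE$ and $\alpha\in(1,2)$, then
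\begin{equation}\label{eq:intro_chain}
H_\alpha(AA'|E')_{\cM(\rho)}\ \ge\ H_\alpha(A|E)_\rho+\inf_\omega H_{\frac1{2-\alpha}}(A'|E'\tilde E)_{\cM(\omega)}\,.
\end{equation}
The proof of \eqref{eq:intro_chain} in~\cite{MFSR} has three ingredients, and each involves a limit of many copies.
\begin{enumerate}
\item The chain rule of Fawzi and Fawzi~\cite{FF} gives a bound in terms of a regularised channel divergence.
\item A regularised Uhlmann theorem, proved by spectral pinching and Schur--Weyl duality, eliminates the memory $R$.
\item A reduction to symmetric inputs and a de~Finetti argument remove the regularisation.
\end{enumerate}

These ingredients have since been revisited separately. Berta and Tomamichel~\cite{BT} obtained (i) by matrix analysis. For (ii), there are proofs and extensions based on measured divergences~\cite{FFF,MSR} and on the random purification channel~\cite{GML}; in particular, Fang, Fawzi and Fawzi~\cite{FFF} point out that their result simplifies the proof of the chain rule in~\cite{MFSR}. Additivity theorems related to (iii), and chain rules aimed at trusted devices, appear in~\cite{FKRV,AT}; see~\cite{WBF} for a comparison. The recent relative entropy accumulation theorem of Schmitt and Sutter~\cite{SS} uses the combination of (i) and (ii) as an input. To our knowledge, every existing derivation of \eqref{eq:intro_chain} for general non-signalling channels passes through regularised quantities.

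\paragraph{Main result.}
We give a proof of \eqref{eq:intro_chain}, and hence of Theorem~\ref{thm:geat}, that uses none of (i)--(iii) and never takes a tensor power. It is contained in Section~\ref{sec:chain}. Its analytic inputs are three textbook facts about matrices: H\"older's inequality, the Araki--Lieb--Thirring inequality and the three-lines theorem.

The argument allows the identity on $A'$ in the definition of the conditional entropy to be replaced by any positive definite operator. We use this to derive the generalised EAT with testing~\cite[Theorem~4.3]{MFSR} without the auxiliary registers of the original proof (Theorem~\ref{thm:testing}). The second-order term is the same as in~\cite{MFSR} and the third-order term is slightly smaller. We neither use nor reprove the divergence chain rule for general pairs of maps in~\cite[Theorem~3.1]{MFSR}.

\paragraph{Proof sketch.}
Dilate the channel to an isometry $U$. Let $K$ consist of the new output $A'$ and everything that is discarded. The non-signalling condition then says that the state outside $K$ is obtained by applying $\cR$ to $\rho_{AE}$. The proof has three steps.
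\begin{enumerate}[label=(\alph*)]
\item We show that the data-processing inequality for $\cR$ survives the insertion of any positive weight $\Lambda$ on $K$, at the cost of a factor $\norm{U^\dagger\Lambda U}_\infty$. This follows by interpolating between two easy cases. At $\alpha=1$, the claim is the definition of the operator norm. At $\alpha=\infty$, the weight has become a unitary on $K$ and drops out, and the claim is that $\cR$ preserves operator inequalities.
\item We choose $\Lambda$ to be the gradient of a single-round quantity at the worst single-round input. The first-order optimality condition at that input is exactly the bound on $\norm{U^\dagger\Lambda U}_\infty$ that we need.
\item H\"older's inequality bounds this single-round quantity by an entropy of order $\frac1{2-\alpha}$.
\end{enumerate}

Step (a) is a weighted form of Beigi's proof of data processing~\cite{Beigi}. Interpolation applied to purifications was used by Dupuis~\cite{Dupuis} to prove chain rules for states, and related Schatten-norm methods underlie~\cite{DJKR,FKRV}. The weight in (b) is the optimiser in a variational formula of Frank and Lieb~\cite{FL}, and constraints of the form $U^\dagger\Lambda U\le\1$ appear in the polar-set method of~\cite{FFFaep}. Step (c) is one half of the usual duality of conditional R\'enyi entropies~\cite{Beigi,MDSFT}. Our contribution is the observation that (a) and (b) together replace all three asymptotic arguments.

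\section{Preliminaries}

\subsection{Notation}
We write $\Pos(A)$ for the positive semidefinite operators on $A$, $\St(A)$ for the states, and $\cptp(A,B)$ for the channels from $A$ to $B$. Identity operators and identity channels are often suppressed. For a vector $\ket\psi$, not necessarily normalised, we put $\psi=\proj\psi$ and denote its marginals by subscripts. Complex powers of a positive semidefinite operator are taken on its support. For $p>0$ we set $\norm X_p=(\Tr|X|^p)^{1/p}$, and $\norm X_\infty$ is the operator norm. The logarithm $\log$ is to base~2.

We often use that $XX^\dagger$ and $X^\dagger X$ have the same non-zero eigenvalues. Equivalently, so do the two marginals of a bipartite vector.

Given $\alpha\in(1,2)$, we always write
\[
\kappa=\alpha-1,\qquad\theta=\frac\kappa\alpha,\qquad\beta=\frac1{2-\alpha},\qquad\text{so that}\qquad\frac1\alpha+\theta=1=\frac1\beta+\kappa\,.
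\]

\subsection{R\'enyi divergence and entropy}
For $a>1$ and $\rho,\sigma\in\Pos(A)$ with $\supp\rho\subseteq\supp\sigma$, let
\[
Q_a(\rho\|\sigma)=\Tr\Big[\big(\sigma^{\frac{1-a}{2a}}\rho\,\sigma^{\frac{1-a}{2a}}\big)^a\Big].
\]
The sandwiched R\'enyi divergence~\cite{MDSFT,WWY} of a state $\rho$ from $\sigma$ is $D_a(\rho\|\sigma)=\frac1{a-1}\log Q_a(\rho\|\sigma)$. It is $+\infty$ if the support condition fails. In terms of norms,
\begin{equation}\label{eq:norms}
2^{\theta D_\alpha(\rho\|\sigma)}=\norm{\sigma^{-\theta/2}\rho\,\sigma^{-\theta/2}}_\alpha,\qquad
2^{\kappa D_\beta(\rho\|\sigma)}=\norm{\sigma^{-\kappa/2}\rho\,\sigma^{-\kappa/2}}_\beta .
\end{equation}
The associated conditional entropies are
\[
H_a(A|B)_\rho=-D_a(\rho_{AB}\|\1_A\ot\rho_B)\ \le\ H_a^\uparrow(A|B)_\rho=-\inf_{\zeta\in\St(B)}D_a(\rho_{AB}\|\1_A\ot\zeta).
\]
The smooth min-entropy $\hmin^\eps(A|B)_\rho$ is the largest $\lambda$ such that $\tilde\rho_{AB}\le2^{-\lambda}\1_A\ot\zeta_B$ for some state $\zeta$ and some subnormalised $\tilde\rho$ within purified distance $\eps$ of $\rho$.

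We use the following basic properties~\cite{Tom}. The divergence $D_a$ is non-decreasing in $a$, does not increase under channels, and is at most $\log c$ if $\rho\le c\sigma$. If $\dim A\le d$, then $\rho_{AB}\le d\,\1_A\ot\rho_B$ and $H_a(A|B)\le H(A|B)\le\log d$. As in~\cite{MFSR}, two standard bounds for a single state connect R\'enyi entropies with the quantities in Theorem~\ref{thm:geat}.

\begin{lemma}[{\cite[Lemmas B.9 and B.10]{DFR}}]
Let $\rho\in\St(AB)$ with $\dim A\le d$, let $\eps\in(0,1)$, and put $g(\eps)=-\log(1-\sqrt{1-\eps^2})$. Then
\begin{align}
\hmin^\eps(A|B)_\rho&\ge H^\uparrow_\alpha(A|B)_\rho-\frac{g(\eps)}{\alpha-1}&&\text{for }1<\alpha<2,\label{eq:smooth}\\
H_{1+\gamma}(A|B)_\rho&\ge H(A|B)_\rho-\gamma\log^2(1+2d)&&\text{for }0<\gamma<1/\log(1+2d).\label{eq:cont}
\end{align}
\end{lemma}

\subsection{Matrix inequalities}
\emph{H\"older's inequality}~\cite[Section~IV.2]{Bhatia} states that $\norm{XY}_r\le\norm X_p\norm Y_q$ for all $p,q,r\in(0,\infty]$ with $\frac1r=\frac1p+\frac1q$. Its case of equality and continuity give, for $P\ge0$,
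\begin{equation}\label{eq:dual}
\norm P_\alpha=\sup\big\{\Tr[P\tau^\theta]:\tau\text{ a state of full rank}\big\}.
\end{equation}
The \emph{Araki--Lieb--Thirring inequality}~\cite{Araki} states that for $P,Q\ge0$, $r\in(0,1]$ and $q>0$,
\begin{equation}\label{eq:alt}
\Tr\big[(P^{r/2}Q^rP^{r/2})^q\big]\le\Tr\big[(P^{1/2}QP^{1/2})^{rq}\big].
\end{equation}
The \emph{three-lines theorem} for Schatten norms (see~\cite[Theorem~2]{Beigi}) implies that an entire matrix-valued function $F$ that is bounded on the strip $0\le\Re z\le1$ satisfies
\[
\norm{F(\theta)}_{2\alpha}\le\sup_{\Re z=0}\norm{F(z)}_2^{1-\theta}\ \sup_{\Re z=1}\norm{F(z)}_\infty^{\theta}.
\]
Taking $F(z)$ to be the coefficient matrix of a bipartite vector, and raising both sides to the power $2\alpha$, gives the form we will use.

\begin{lemma}\label{lem:lines}
Let $\ket{\phi(z)}_{KB}$ be an entire vector-valued function that is bounded on the strip. Suppose that $\Tr\phi(z)\le c$ for $\Re z=0$ and that $\phi(z)_B\le\1$ for $\Re z=1$. Then $\Tr[(\phi(\theta)_K)^\alpha]\le c$.
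\end{lemma}

\section{A single-copy proof of the chain rule}\label{sec:chain}

Past outputs and side information play the same role in the argument, so we merge them into one system $B$ and write $A$ for the new output. For $\cM\in\cptp(RB,AB')$ and a positive definite operator $W$ on $A$, define the single-round quantity
\begin{equation}\label{eq:Delta}
\Delta(\cM,W)=\sup_{Z}\ \sup_{\omega\in\St(RBZ)}\ \inf_{\zeta\in\St(B'Z)}D_\beta\big(\cM(\omega)\,\big\|\,W\ot\zeta\big).
\end{equation}
Every extension of $\omega_{RB}$ arises from a purification by a channel on the reference system. By data processing, it therefore suffices to let $Z$ be a copy of $RB$. The value of $\Delta$ is unchanged if $\cM$ is given an extra input that it discards. It is also unchanged if $B$ and $B'$ are enlarged by a system on which $\cM$ acts as the identity, since that system can be counted as part of $Z$.

\begin{theorem}\label{thm:chain}
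Let $\alpha\in(1,2)$. Let $\cM\in\cptp(RB,AB')$ and $\cR\in\cptp(B,B')$ satisfy $\Tr_A\circ\,\cM=\cR\circ\Tr_R$. Then for all $\rho\in\St(RB)$, $\sigma\in\Pos(B)$ and positive definite $W$ on $A$,
\[
D_\alpha\big(\cM(\rho)\,\big\|\,W\ot\cR(\sigma)\big)\le D_\alpha(\rho_B\|\sigma)+\Delta(\cM,W).
\]
\end{theorem}

The next three subsections carry out steps (a), (b) and (c) of the proof sketch.

\subsection{Weighted data processing}
In this subsection and the next, $U:RB\to KB'$ is an isometry and $\cR\in\cptp(B,B')$ is a channel such that
\begin{equation}\label{eq:nsU}
\Tr_K[U\omega U^\dagger]=\cR(\omega_B)\qquad\text{for all }\omega\in\Pos(RB).
\end{equation}
We also fix a non-zero vector $\ket\psi_{RB}$ and $\sigma\in\Pos(B)$ with $\supp\psi_B\subseteq\supp\sigma$, and we put
\begin{equation}\label{eq:Txi}
T=\sigma^{-\theta/2}\psi_B\,\sigma^{-\theta/2},\qquad\ket\xi_{KB'}=\cR(\sigma)^{-\theta/2}\,U\ket\psi .
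\end{equation}
For $\Lambda=\1$, the following lemma is the data-processing inequality for $\cR$.

\begin{lemma}\label{lem:weighted}
For every positive definite $\Lambda$ on $K$,
\[
\norm{\Lambda^{\frac1{2\alpha}}\,\xi_K\,\Lambda^{\frac1{2\alpha}}}_\alpha\le\norm{U^\dagger\Lambda U}_\infty^{1/\alpha}\norm T_\alpha .
\]
\end{lemma}

\begin{proof}
Rescale $\ket\psi$ so that $\Tr T^\alpha=1$, and define
\[
\ket{\psi(z)}=\sigma^{z/2}\,T^{\alpha(\theta-z)/2}\,\sigma^{-\theta/2}\ket\psi,\qquad
\ket{\phi(z)}=\big(\Lambda^{(1-z)/2}\ot\cR(\sigma)^{-z/2}\big)\,U\ket{\psi(z)} .
\]
Both functions are entire and bounded on the strip. The $B$-marginal of $\sigma^{-\theta/2}\ket\psi$ is $T$. Hence $\ket{\psi(\theta)}=\ket\psi$, so that $\ket{\phi(\theta)}=\Lambda^{\frac1{2\alpha}}\ket\xi$, and
\[
\psi(z)_B=\sigma^{z/2}\,T^{\alpha(1-\Re z)}\,\sigma^{\bar z/2}.
\]

If $\Re z=0$, then $\sigma^{z/2}$ and $\cR(\sigma)^{-z/2}$ are contractions. Thus $\Tr\psi(z)\le\Tr T^\alpha=1$ and
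\[
\Tr\phi(z)\le\bra{\psi(z)}U^\dagger\Lambda U\ket{\psi(z)}\le\norm{U^\dagger\Lambda U}_\infty .
\]

If $\Re z=1$, then $\psi(z)_B\le\sigma$, because $T^0$ is a projector. The operator $\Lambda^{(1-z)/2}$ is now a unitary on $K$ and does not affect the marginal on $B'$. By \eqref{eq:nsU} and the positivity of $\cR$,
\[
\phi(z)_{B'}=\cR(\sigma)^{-z/2}\,\cR\big(\psi(z)_B\big)\,\cR(\sigma)^{-\bar z/2}\le\1 .
\]
The claim now follows from Lemma~\ref{lem:lines}.
\end{proof}

\subsection{Choosing the weight}
Let $\cN(\omega)=\Tr_{B'}[U\omega U^\dagger]$ be the output on $K$.

\begin{lemma}\label{lem:weight}
For every positive definite $Y$ on $K$,
\[
\Tr[\xi_KY^\theta]\le\norm T_\alpha\cdot\max_{\omega\in\St(RB)}\Tr\Big[\big(Y^{\kappa/2}\cN(\omega)Y^{\kappa/2}\big)^{1/\alpha}\Big].
\]
\end{lemma}

\begin{proof}
To avoid singular operators, fix $\delta>0$ and put $S_\omega=Y^{\kappa/2}\cN(\omega)Y^{\kappa/2}+\delta\1$. The operators $S_\omega$ with $\omega\in\St(RB)$ form a compact convex set. Let $S$ be an element of this set that maximises $\Tr S^{1/\alpha}$, and call the maximum $m$. Our weight is
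\[
\Lambda=Y^{\kappa/2}S^{-\theta}\,Y^{\kappa/2}.
\]

The derivative of $t\mapsto\Tr[(S+t(S_\omega-S))^{1/\alpha}]$ at $t=0$ equals $\frac1\alpha\Tr[S^{-\theta}(S_\omega-S)]$, and by maximality it is not positive. So every state $\omega$ satisfies
\[
\Tr[U^\dagger\Lambda U\omega]=\Tr[\Lambda\,\cN(\omega)]\le\Tr[S^{-\theta}S_\omega]\le\Tr S^{1-\theta}=m,
\]
which means that $\norm{U^\dagger\Lambda U}_\infty\le m$.

Next, apply \eqref{eq:alt} with $P=\Lambda^{-1}$, $Q=Y^\kappa$, $r=1/\alpha$ and $q=1/\theta$. The operator $\Lambda^{-1/2}Y^\kappa\Lambda^{-1/2}$ has the same eigenvalues as $Y^{\kappa/2}\Lambda^{-1}Y^{\kappa/2}=S^\theta$, so
\[
\Tr\Big[\big(\Lambda^{-\frac1{2\alpha}}Y^\theta\Lambda^{-\frac1{2\alpha}}\big)^{1/\theta}\Big]\le\Tr\Big[\big(\Lambda^{-1/2}Y^\kappa\Lambda^{-1/2}\big)^{1/\kappa}\Big]=\Tr S^{\theta/\kappa}=m .
\]
H\"older's inequality and Lemma~\ref{lem:weighted} now give
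\[
\Tr[\xi_KY^\theta]\le\norm{\Lambda^{\frac1{2\alpha}}\xi_K\Lambda^{\frac1{2\alpha}}}_\alpha\norm{\Lambda^{-\frac1{2\alpha}}Y^\theta\Lambda^{-\frac1{2\alpha}}}_{1/\theta}\le m^{1/\alpha}\norm T_\alpha\,m^\theta=m\norm T_\alpha .
\]
As $\delta\to0$, the number $m$ tends to the maximum in the statement, by uniform continuity.
\end{proof}

\subsection{Chain rule for conditional R\'enyi entropy}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
We may assume that $\supp\rho_B\subseteq\supp\sigma$, as otherwise the right-hand side is infinite. Then $\cM(\rho)_{B'}=\cR(\rho_B)$ is supported in $\supp\cR(\sigma)$, so the left-hand side is finite. We may also assume that $\rho=\psi$ is pure, by adding to $R$ a purifying system that $\cM$ discards.

Let $U:RB\to AGB'$ be a Stinespring isometry of $\cM$ and put $K=AG$. Then \eqref{eq:nsU} holds. With $T$ and $\ket\xi$ as in \eqref{eq:Txi}, we have $\norm T_\alpha=2^{\theta D_\alpha(\rho_B\|\sigma)}$ by \eqref{eq:norms}. Likewise, $2^{\theta D_\alpha(\cM(\rho)\|W\ot\cR(\sigma))}$ is the $\alpha$-norm of the $AB'$-marginal of $W^{-\theta/2}\ket\xi$. Passing to the $G$-marginal and using \eqref{eq:dual}, we obtain
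\[
2^{\theta D_\alpha(\cM(\rho)\|W\ot\cR(\sigma))}=\sup_\tau\Tr\big[\xi_K\,(W^{-1}\ot\tau)^\theta\big],
\]
where $\tau$ ranges over full-rank states on $G$. Fix $\tau$ and let $Y=W^{-1}\ot\tau$. By Lemma~\ref{lem:weight} and $\theta=\kappa/\alpha$, it remains to show that
\begin{equation}\label{eq:remains}
\norm{Y^{\kappa/2}\cN(\omega)Y^{\kappa/2}}_{1/\alpha}\le2^{\kappa\Delta(\cM,W)}\qquad\text{for all }\omega\in\St(RB).
\end{equation}

Let $\ket\omega_{RBZ}$ be a purification, and let $\zeta\in\St(B'Z)$ be any state whose support contains that of $\cM(\omega)_{B'Z}$. Put
\[
\ket\chi=(W\ot\zeta)^{-\kappa/2}\,U\ket\omega,\qquad\ket\eta=\tau^{\kappa/2}\ket\chi .
\]
The operator in \eqref{eq:remains} is the $K$-marginal of $Y^{\kappa/2}U\ket\omega=\zeta^{\kappa/2}\ket\eta$. Passing to the $B'Z$-marginal, we see that the left-hand side of \eqref{eq:remains} equals
\[
\norm{\zeta^{\kappa/2}\eta_{B'Z}\,\zeta^{\kappa/2}}_{1/\alpha}\le\Tr\eta=\Tr[\chi_G\tau^\kappa]\le\norm{\chi_G}_\beta=\norm{\chi_{AB'Z}}_\beta=2^{\kappa D_\beta(\cM(\omega)\|W\ot\zeta)} .
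\]
Both inequalities are H\"older's, with $\alpha=\frac\kappa2+1+\frac\kappa2$ and $1=\frac1\beta+\kappa$ respectively. All other states $\zeta$ give an infinite divergence, so taking the infimum over $\zeta$ proves \eqref{eq:remains}.
\end{proof}

\begin{corollary}\label{cor:chain}
Let $\alpha\in(1,2)$ and $\rho\in\St(ARE)$. Let $\cM\in\cptp(RE,A'R'E')$ satisfy $\Tr_{A'R'}\circ\,\cM=\cR\circ\Tr_R$ for some $\cR\in\cptp(E,E')$. Then, with $\tilde E$ a copy of $RE$,
\[
H_\alpha(AA'|E')_{\cM(\rho)}\ge H_\alpha(A|E)_\rho+\inf_{\omega\in\St(RE\tilde E)}H^\uparrow_\beta(A'|E'\tilde E)_{\cM(\omega)} .
\]
In particular, \eqref{eq:intro_chain} holds.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:chain} to the channel $\mathrm{id}_A\ot(\Tr_{R'}\circ\,\cM)$, with new output $A'$ and with $B=AE$, $B'=AE'$, $W=\1_{A'}$ and $\sigma=\1_A\ot\rho_E$. Since $\cR(\rho_E)=\cM(\rho)_{E'}$, the three terms of that theorem are the negatives of the three terms above.
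\end{proof}

We claim no novelty for having $H^\uparrow_\beta$ in place of $H_\beta$. This refinement can also be obtained by combining~\cite{MFSR} with the additivity results of~\cite{FKRV,AT}.

\section{Generalised entropy accumulation}

\subsection{Generalised EAT}
The passage from the chain rule to the theorem is the standard one from~\cite{DFR,MFSR}. From now on we write
\[
\gamma=\beta-1=\frac{\alpha-1}{2-\alpha},\qquad\text{so that}\qquad\frac1{\alpha-1}=1+\frac1\gamma\,.
\]
As $\alpha$ ranges over $(1,2)$, the parameter $\gamma$ ranges over $(0,\infty)$.

\begin{proof}[Proof of Theorem~\ref{thm:geat}]
Applying Corollary~\ref{cor:chain} once per round, with $A$ trivial in the first round, gives
\[
H_\alpha(A^n|E_n)\ge\sum_{i=1}^n\inf_\omega H_{1+\gamma}(A_i|E_i\tilde E_{i-1})_{\cM_i(\omega)} .
\]
For $\gamma<1/\log(1+2d_A)$, the bounds \eqref{eq:smooth} and \eqref{eq:cont} turn this into
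\[
\hmin^\eps(A^n|E_n)\ge\sum_{i=1}^n\inf_\omega H(A_i|E_i\tilde E_{i-1})_{\cM_i(\omega)}-n\gamma\log^2(1+2d_A)-\frac{g(\eps)}{\alpha-1}\,.
\]
This is the explicit bound of~\cite[Theorem~4.1]{MFSR}. The choice $1/\gamma=2\sqrt n\log(1+2d_A)$ makes both error terms $O(\sqrt n)$.
\end{proof}

\subsection{Generalised EAT with testing}
In applications, each round also produces a classical test result, and the final state is conditioned on these results being acceptable. We recall the setting of~\cite[Section~4.2]{MFSR}.

Let $\cM_i\in\cptp(R_{i-1}E_{i-1},C_iA_iR_iE_i)$, where each $C_i$ is classical with finite alphabet $\cC$. The test results are called \emph{reconstructible} if $\cM_n\circ\dots\circ\cM_1=\cT\circ\Tr_{C^n}\circ\,\cM_n\circ\dots\circ\cM_1$ for a channel of the form
\begin{equation}\label{eq:recon}
\cT(\omega_{A^nE_n})=\sum_{y,z}\big(\Pi^{(y)}_{A^n}\ot\Pi^{(z)}_{E_n}\big)\,\omega\,\big(\Pi^{(y)}_{A^n}\ot\Pi^{(z)}_{E_n}\big)\ot\proj{r(y,z)}_{C^n}.
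\end{equation}
Here each of the two families consists of mutually orthogonal projectors, and $r$ is a function with values in $\cC^n$.

An affine real function $f$ on the probability distributions over $\cC$ is a \emph{min-tradeoff function} if
\[
f(\nu_{C_i})\le H(A_i|E_i\tilde E_{i-1})_\nu
\]
for every $i$ and every $\nu=\cM_i(\omega)$ with $\omega\in\St(R_{i-1}E_{i-1}\tilde E_{i-1})$. We call the distributions $\nu_{C_i}$ that arise in this way \emph{feasible}, and we write $f(c)$ for the value of $f$ on the point mass at $c$. Let $\mathsf{Max}(f)=\max_cf(c)$. Let $\mathsf{Min}_\Sigma(f)$ be the minimum of $f$ over feasible distributions, and let $\mathsf{Var}(f)$ be the largest variance of $c\mapsto f(c)$ under a feasible distribution. Finally, $\mathsf{freq}(c^n)$ denotes the empirical distribution of $c^n\in\cC^n$.

\begin{theorem}\label{thm:testing}
Suppose that the test results are reconstructible and that $\Tr_{C_iA_iR_i}\circ\,\cM_i=\cR_i\circ\Tr_{R_{i-1}}$ for channels $\cR_i\in\cptp(E_{i-1},E_i)$. Let $\rho=\cM_n\circ\dots\circ\cM_1(\rho^0)$ for some $\rho^0\in\St(R_0E_0)$, and let $\Omega\subseteq\cC^n$ have probability $p_\Omega>0$ in $\rho$. Let $f$ be an affine min-tradeoff function and $h=\min_{c^n\in\Omega}f(\mathsf{freq}(c^n))$. Then for all $\eps\in(0,1)$ and $\alpha\in(1,2)$,
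\[
\hmin^\eps(A^n|E_n)_{\rho_{|\Omega}}\ge nh-n\,\err(\gamma)-\frac{g(\eps)+\alpha\log(1/p_\Omega)}{\alpha-1}\,,
\]
where $\rho_{|\Omega}$ is the state conditioned on $\Omega$, $\gamma=\frac{\alpha-1}{2-\alpha}$, and
\begin{gather}
\err(\gamma)=\frac{\ln2}2\,\gamma V^2+\frac{(\ln2)^2}6\,\gamma^2L^3\,2^{\gamma L},\label{eq:err}\\
V=\log(2d_A^2+1)+\sqrt{2+\mathsf{Var}(f)},\qquad L=2\log d_A+\mathsf{Max}(f)-\mathsf{Min}_\Sigma(f).\notag
\end{gather}
\end{theorem}

\begin{remark}
In~\cite[Theorem~4.3]{MFSR} one has $\alpha<3/2$, that is $\gamma<1$, and the second term of \eqref{eq:err} is replaced by
\[
\frac{\gamma^2\,2^{\gamma L}\ln^3(2^L+e^2)}{6(1-\gamma)^3\ln2}\,.
\]
This is larger, because $\ln(2^L+e^2)>L\ln2$. All other terms agree, so Theorem~\ref{thm:testing} implies that theorem.
\end{remark}

We prove Theorem~\ref{thm:testing} by putting the tradeoff function into the operator $W$. The idea of weighting by test results comes from quantum probability estimation~\cite{ZFK} and from the $f$-weighted entropies of Van Himbeeck and Brown; see~\cite{AHT,AT}. In place of \eqref{eq:cont} we need the following estimate for a single state. It involves no channels and is proved in Appendix~\ref{app}.

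\begin{lemma}\label{lem:single}
Let $\nu_{CAB}=\sum_c\proj c\ot\nu_c$ be a state with $\dim A\le d$. Let $f:\cC\to\mathbb R$ have mean $\bar f$ and variance at most $v$ under $\nu_C$, and suppose that $\bar f\le H(A|B)_\nu$. Put $W=\sum_c2^{-f(c)}\proj c\ot\1_A$. Then for all $\gamma>0$,
\[
D_{1+\gamma}(\nu_{CAB}\|W\ot\nu_B)\le\err(\gamma),
\]
where \eqref{eq:err} is evaluated with $V=\log(2d^2+1)+\sqrt{2+v}$ and any $L\ge2\log d+\max_cf(c)-\bar f$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:testing}]
Let $W_i=\sum_c2^{-f(c)}\proj c_{C_i}\ot\1_{A_i}$. Taking $\zeta$ in \eqref{eq:Delta} to be the marginal of the output state, and applying Lemma~\ref{lem:single} with $B=E_i\tilde E_{i-1}$, gives
\[
\Delta(\Tr_{R_i}\circ\,\cM_i,W_i)\le\err(\gamma).
\]
Let $\rho^i$ be the state after round $i$. By non-signalling, $\rho^i_{E_i}=\cR_i(\rho^{i-1}_{E_{i-1}})$. Theorem~\ref{thm:chain}, with $B=C^{i-1}A^{i-1}E_{i-1}$ and new output $C_iA_i$, therefore shows that
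\[
D_\alpha\big(\rho^i_{C^iA^iE_i}\,\big\|\,W_1\ot\dots\ot W_i\ot\rho^i_{E_i}\big)
\]
grows by at most $\err(\gamma)$ in each round. It vanishes for $i=0$. Write $\rho_{C^nA^nE_n}=\sum_{c^n}\proj{c^n}\ot\rho_{c^n}$ and $\sigma=\1_{A^n}\ot\rho_{E_n}$. Since $\sum_if(c_i)=nf(\mathsf{freq}(c^n))$, the bound for $i=n$ reads
\begin{equation}\label{eq:weightedsum}
\sum_{c^n}2^{\kappa nf(\mathsf{freq}(c^n))}\,Q_\alpha(\rho_{c^n}\|\sigma)\le2^{\kappa n\,\err(\gamma)}.
\end{equation}

By \eqref{eq:recon}, each $\rho_{c^n}$ is supported in the range of the projector $\sum_{r(y,z)=c^n}\Pi^{(y)}_{A^n}\ot\Pi^{(z)}_{E_n}$. These projectors are mutually orthogonal. They commute with $\sigma$, because \eqref{eq:recon} also shows that $\rho_{E_n}$ is block diagonal with respect to the $\Pi^{(z)}_{E_n}$. Hence the operators $\sigma^{-\theta/2}\rho_{c^n}\sigma^{-\theta/2}$ have orthogonal supports, and \eqref{eq:weightedsum} yields
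\[
p_\Omega^\alpha\,Q_\alpha(\rho_{A^nE_n|\Omega}\|\sigma)=\sum_{c^n\in\Omega}Q_\alpha(\rho_{c^n}\|\sigma)\le2^{-\kappa n(h-\err(\gamma))}.
\]
It follows that
\[
H_\alpha^\uparrow(A^n|E_n)_{\rho_{|\Omega}}\ge nh-n\,\err(\gamma)-\frac\alpha{\alpha-1}\log\frac1{p_\Omega}\,,
\]
and \eqref{eq:smooth} completes the proof.
\end{proof}

\appendix
\section{The single-round estimate for testing}\label{app}

This appendix proves Lemma~\ref{lem:single}, which takes the place of the second-order estimates that~\cite{MFSR} imports from~\cite{DF}. It is not needed for Theorem~\ref{thm:geat}. Throughout the appendix, entropies and divergences are measured in nats, and $\ell=\ln(2d^2+1)$.

We begin with a variant of \eqref{eq:cont}. As in~\cite{TCR,DF}, the proof reduces to a classical moment generating function, using the distribution of Nussbaum and Szko{\l}a~\cite{NS}.

\begin{lemma}\label{lem:cont}
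If $\nu\in\St(AB)$, $\dim A\le d$ and $0<s\le\frac3{2\ell}$, then $H(A|B)_\nu-H_{1+s}(A|B)_\nu\le s\ell^2/2$.
\end{lemma}

\begin{proof}
For $d=1$ both entropies vanish, so let $d\ge2$. Take spectral decompositions $\nu=\sum_j\lambda_j\proj{a_j}$ and $\sigma=\1_A\ot\nu_B=\sum_k\mu_k\proj{b_k}$. Let $X$ take the value $\ln(\lambda_j/\mu_k)$ with probability $\lambda_j|\langle a_j|b_k\rangle|^2$. Then
\[
\E X=-H(A|B),\qquad\E e^{-X}\le\Tr\sigma\le d,\qquad\E e^X=\Tr[\nu^2\sigma^{-1}]\le d,
\]
where the last bound holds because $\nu\le d\sigma$ implies $\nu^{1/2}\sigma^{-1}\nu^{1/2}\le d\1$. By \eqref{eq:alt} with $q=1/r=1+s$, we have $Q_{1+s}(\nu\|\sigma)\le\Tr[\nu^{1+s}\sigma^{-s}]=\E e^{sX}$. Put $N=2|X|/\ell$ and $b=s\ell/2\le3/4$. Then
\[
s\big(H(A|B)-H_{1+s}(A|B)\big)\le\ln\E e^{sX}-s\E X\le\E[e^{sX}-1-sX]\le\E[e^{bN}-1-bN],
\]
since $e^t-1-t$ does not decrease when $t$ is replaced by $|t|$.

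For $t\ge0$, convexity and the inequality $y^3-1\le y^4/2$ give
\[
e^{bt}-1\le\tfrac{4b}3\big(e^{3t/4}-1\big)\le\tfrac{2b}3e^t .
\]
Integrating over $[0,N]$ yields $e^{bN}-1-bN\le\frac23b^2(e^N-1)$. Finally, $d\ge2$ implies $\ell>2$ and $(2d)^3\le(2d^2+1)^2$. By Jensen's inequality,
\[
\E e^N\le\big(\E e^{|X|}\big)^{2/\ell}\le(2d)^{2/\ell}\le e^{4/3}<4 .
\]
Hence $s(H(A|B)-H_{1+s}(A|B))\le2b^2=s^2\ell^2/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
To convert to nats, multiply $f$, $V$ and $L$ by $\ln2$, and $v$ by $(\ln2)^2$. Then $V=\ell+w$ with $w>0$ and $w^2\ge v$. Write $D$ for the divergence in the statement and put $z=\gamma L\ge0$. The claim becomes
\begin{equation}\label{eq:goal}
\gamma D\le\tfrac12\gamma^2V^2+\tfrac16z^3e^z .
\end{equation}

Let $\sigma=\1_A\ot\nu_B$ and $p_c=\Tr\nu_c$, and discard the letters with $p_c=0$. Expectations below refer to $c$ drawn from $p$. Define $u_c=D_{1+\gamma}(\nu_c/p_c\,\|\,\sigma/p_c)$, so that $Q_{1+\gamma}(\nu_c\|\sigma)=p_ce^{\gamma u_c}$ and
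\[
\gamma D=\ln\E e^{\gamma(u_c+f(c))}.
\]
Since $\nu_c\le\nu_{AB}\le d\sigma$, we have $u_c\le\ln d$. Together with $\bar f\le H(A|B)\le\ln d$, this gives $u_c+f(c)\le L$. Thus $\gamma D\le z\le1+z^3/6$, which proves \eqref{eq:goal} when $\gamma V>3/2$.

Now suppose that $\gamma V\le3/2$, and let $s=\gamma V/\ell$, so that $\gamma<s\le\frac3{2\ell}$. We use the monotonicity of $D_a$ in $a$, followed by the inequality $\Tr P^a+\Tr Q^a\le\Tr(P+Q)^a$ for $P,Q\ge0$ and $a\ge1$~\cite{McC}, to get
\[
\E e^{su_c}\le\sum_cQ_{1+s}(\nu_c\|\sigma)\le Q_{1+s}(\nu_{AB}\|\sigma)=e^{-sH_{1+s}(A|B)} .
\]
The random variables $x=u_c+H_{1+s}(A|B)$ and $y=f(c)-\bar f$ therefore satisfy
\[
\E e^{sx}\le1,\qquad\E y=0,\qquad\E y^2\le w^2,\qquad x+y\le L .
\]

The function $\varphi(t)=\min\{e^t,1+t+t^2/2\}$ is convex, as $\varphi''(t)=\min\{e^t,1\}$. By Taylor's theorem, $e^t\le\varphi(t)+z^3e^z/6$ for all $t\le z$. Since $\ell/V+w/V=1$, convexity gives
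\[
\E\varphi\big(\gamma(x+y)\big)\le\frac\ell V\E\varphi(sx)+\frac wV\E\varphi\Big(\frac{\gamma Vy}w\Big)\le\frac\ell V+\frac wV\Big(1+\frac{\gamma^2V^2}2\Big)=1+\frac{\gamma^2Vw}2\,.
\]
Combining this with $\bar f\le H(A|B)$ and Lemma~\ref{lem:cont}, we conclude that
\[
\gamma D=\gamma\big(\bar f-H_{1+s}(A|B)\big)+\ln\E e^{\gamma(x+y)}\le\frac{\gamma^2V\ell}2+\frac{\gamma^2Vw}2+\frac{z^3e^z}6\,,
\]
which is \eqref{eq:goal}.
\end{proof}

\end{document}
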